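# The RIP Constants of Gaussian Matrices at Linear Sparsity Concentrate at the Tracy–Widom Scale, up to Logarithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an $m\times n$ real or complex Gaussian matrix for which $m$ and the sparsity $k$ are of the same order as $n$. We prove that its isometry constant deviates from its mean by more than $\varepsilon\le 1$ with probability at most $C\exp(-cn\varepsilon^{3/2}/\log^3 n)$. The fluctuations are therefore $O(n^{-2/3}\log^2 n)$, whereas Gaussian concentration gives $O(n^{-1/2})$. The exponent cannot be improved over this range, which includes $k=n$. It follows that the restricted isometry property (RIP) with a fixed constant in $(0,1)$ sets in within a window of $O(n^{1/3}\log^2 n)$ measurements. The proof rests on a new concentration inequality for functions of a Gaussian matrix that are invariant under sign changes and whose gradient is an average of flat rank-one matrices.

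**Keywords:** Restricted isometry property, Gaussian matrices, superconcentration, sharp threshold.

## 1 Introduction

Compressive sensing recovers a $k$-sparse vector $x\in\mathbb F^n$ from measurements $y=Ax$, where $A\in\mathbb F^{m\times n}$ and $\mathbb F=\mathbb R$ or $\mathbb C$ [1]. Let $\Sigma_k$ be the set of $k$-sparse unit vectors. The sparse eigenvalues and the isometry constant [2] of $A$ are

$$\lambda_+=\max_{x\in\Sigma_k}|Ax|^2,\quad \lambda_-=\min_{x\in\Sigma_k}|Ax|^2,\quad \delta_k=\max(\lambda_+-1,\,1-\lambda_-).\tag{1}$$

Put $\beta=\dim_{\mathbb R}\mathbb F$. We call $A$ *Gaussian* if its $\beta mn$ real coordinates are i.i.d. $N(0,1/(\beta m))$.

Upper bounds on $\delta_k$ for such matrices are well developed [2,3,4,5]. Xu, Wang and Shim [6] gave one for complex entries in terms of $k/m$ and $k/n$, and compared the real and complex distributions of $\delta_k$ by exhaustive search.

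Much less is known about that distribution. Cai, Jiang and Li [7] proved concentration when $k$ grows very slowly. Feng, Tian, Wei and Yao [8] found a Gumbel limit for fixed $k$ in the analogous Wigner model. Dong, Jiang, Pham and Yao [9] obtained first-order limits, including one for Wigner matrices with $k$ proportional to $n$, and left the fluctuations open. At $k=n$ the fluctuations of $\lambda_+$ are of order $n^{-2/3}$, with a Tracy–Widom limit [10,11].

For a fixed ratio $k/n<1$, the best estimate known to us is Gaussian concentration [12]. It gives tails $e^{-cn\varepsilon^2}$ and fluctuations $O(n^{-1/2})$. The difficulty is that (1) optimizes over exponentially many strongly dependent submatrices. We show that the Tracy–Widom scale is nevertheless an upper bound at every linear sparsity.

**Theorem 1.** Fix $\eta\in(0,1)$. Let $A$ be real or complex Gaussian, with $n\ge2$, $\eta n\le k\le n$ and $\eta n\le m\le n/\eta$. If $X$ is any of $\lambda_+,\lambda_-,\delta_k$, then for $0<\varepsilon\le1$,

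$$P(|X-EX|>\varepsilon)\le C\exp\Big(-\frac{c\,n\varepsilon^{3/2}}{\log^3n}\Big),\qquad \operatorname{Var}X\le \frac{C\log^4n}{n^{4/3}},\tag{2}$$

where $c,C>0$ depend only on $\eta$.

**Corollary 1.** Fix $\eta,\delta\in(0,1)$ and the field $\mathbb F$. Let $n\ge 2$ and $\eta n\le k\le n$. There is an integer $m_*\in[k,Cn]$ with the following property for Gaussian $A$ and $1\le j\le n$. Both the probability that $\delta_k>\delta$ with $m_*+j$ rows, and the probability that $\delta_k\le\delta$ with $m_*-j\ge1$ rows, are at most

$$C\exp\big(-c\,j^{3/2}/(\sqrt n\log^3n)\big).$$

Here $c,C>0$ depend only on $\eta$ and $\delta$.

Theorem 1 comes from a general inequality. Fix a simple graph on $N\ge3$ vertices and put $\ell=\log N$. Let $\mathcal H$ be the real space of Hermitian matrices over $\mathbb F$ that vanish off the edges, with inner product $\frac12\operatorname{Re}\operatorname{tr}(HH')$. Let $\mathcal K$ be the convex hull of the matrices $yx^*$ with $x,y\in\mathbb F^N$ and $\|x\|_\infty,\|y\|_\infty\le N^{-1/2}$.

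**Theorem 2.** Let $f:\mathcal H\to\mathbb R$ be Lipschitz. Suppose that

1. $f(DGD)=f(G)$ for every diagonal matrix $D$ with entries $\pm1$;
2. $\nabla f\in\mathcal K$ almost everywhere.

Then, under the standard Gaussian measure on $\mathcal H$, for all real $\theta$,

$$\log Ee^{\theta(f-Ef)}\le C\theta^2\big(\ell^{4/3}N^{-1/3}+|\theta|\,\ell^{5/2}N^{-1/2}\big).\tag{3}$$

Consequently $\operatorname{Var}f\le C\ell^{4/3}N^{-1/3}$, and for $s>0$,

$$P(|f-Ef|>s)\le2\exp\Big(-c\min\Big\{\frac{s^2N^{1/3}}{\ell^{4/3}},\frac{s^{3/2}N^{1/4}}{\ell^{5/4}}\Big\}\Big).\tag{4}$$

The constants are absolute.

Deducing small fluctuations from the noise sensitivity of the gradient is Chatterjee's approach [13]. For the Sherrington–Kirkpatrick (SK) free energy he gained a logarithmic factor over Gaussian concentration. Chen, Handschy and Lerman [14] gained a factor $o(1)$ for the ground state by using the Parisi formula. Theorem 2 gains a power of $N$ and needs neither convexity nor a formula for $Ef$.

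## 2 Proof of Theorem 2

We first describe the idea. Take two Gaussian matrices with correlation $\rho<1$, and suppose that their gradients are $xx^*$ and $x'x'^*$. Each $x_v$ should then be an odd function of one Gaussian field, the product of column $v$ with $x$. Gebelein's inequality [15] would give $|x^*x'|\le\rho|x^*x'|$, forcing the overlap to vanish. Fixed-point equations of this kind appear in Chen's work on chaos [16]. We make the argument rigorous for gradients of arbitrary rank by replacing the overlap with a matrix harmonic mean, which is one of Petz's quasi-entropies [17].

Write $\langle u,u'\rangle=\operatorname{Re}u^*u'$, let $\|\cdot\|$ be the operator norm, and put $|H|=(H^2)^{1/2}$. For $0\le\rho\le1$ define

$$Q(u,u';Y,Z)=2\langle u,Yu'\rangle-\rho\big(|Y^*u|^2+|Yu'|^2+|Z^*u|^2+|(I-Z)u'|^2\big).$$

**Lemma 1.** Let $a,a'$ be standard Gaussian vectors in $\mathbb R^d$ with correlation $\rho$. Let $F,F'$ be even Lipschitz functions. For any fixed matrices $Y,Z$,

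$$E\,Q(\nabla F(a),\nabla F'(a');Y,Z)\le0 .$$

*Proof.* Let $T_j,T_j'$ be the Hermite coefficients of $F,F'$, which are symmetric $j$-tensors. Write $Y_i$ for $Y$ acting on slot $i$. The formulas of Mehler and Parseval give

$$E\langle\nabla F(a),Y\nabla F'(a')\rangle=\sum_{j\ge0}\frac{\rho^j}{j!}\langle T_{j+1},Y_1T'_{j+1}\rangle,\qquad E|Y\nabla F|^2=\sum_{j\ge0}\frac{|Y_1T_{j+1}|^2}{j!}.$$

By evenness, $T_1=T_1'=0$. For tensors $T,T'$ of order at least two,

$$\langle T,Y_1T'\rangle=\langle Z_2^*T,Y_1T'\rangle+\langle Y_1^*T,(I-Z)_2T'\rangle .$$

Apply $2\langle S,S'\rangle\le|S|^2+|S'|^2$ to both terms. Since the tensors are symmetric, slot 2 may be replaced by slot 1 in the resulting norms. Now sum over $j\ge1$, using $\rho^j\le\rho$. ∎

The lemma applies to $\mathbb C^N$ viewed as $\mathbb R^{2N}$. We next choose $Y$ and $Z$.

Let $H,H'$ be Hermitian $N\times N$ matrices with orthonormal eigenvectors $p_a,q_b$ and eigenvalues $\sigma_a,\tau_b$. For a matrix $X$ write $X_{ab}=p_a^*Xq_b$, and let $U_{ab}=p_a^*q_b$. With the convention $0/0=0$, define

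$$Y_{ab}=\frac{\sigma_a\tau_b\,U_{ab}}{\sigma_a^2+\tau_b^2},\qquad Z_{ab}=\frac{\tau_b^2\,U_{ab}}{\sigma_a^2+\tau_b^2},\qquad h=\sum_{a,b}\frac{\sigma_a^2\tau_b^2\,|U_{ab}|^2}{\sigma_a^2+\tau_b^2}.\tag{5}$$

These objects do not depend on the choice of eigenvectors. The standard basis is denoted by $e_v$.

**Lemma 2.** We have $HZ=YH'$ and $HY=(I-Z)H'$. Moreover,

$$\sum_vQ(He_v,H'e_v;Y,Z)=2(1-\rho)h,\qquad h\ge\operatorname{tr}(HH')-\tfrac14\big(\|H\|_F^2+\|H'\|_F^2\big).\tag{6}$$

Also $\|Y\|\le1$ and $\|Z\|\le C\ell$, and there are contractions $K_1,\dots,K_4$ such that

$$\begin{aligned}|H|^{1/2}Y&=K_1|H'|^{1/2},& Y|H'|^{1/2}&=|H|^{1/2}K_2,\\ |H|^{1/2}Z&=K_3|H'|^{1/2},& (I-Z)|H'|^{1/2}&=|H|^{1/2}K_4.\end{aligned}\tag{7}$$

*Proof.* The first two identities are checked entrywise, as is

$$\operatorname{tr}(HYH')=\|HY\|_F^2+\|YH'\|_F^2=h .$$

Together they give the equality in (6). The inequality in (6) follows from $\sigma^2\tau^2/(\sigma^2+\tau^2)\ge\sigma\tau-(\sigma^2+\tau^2)/4$.

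Suppose that $k_{ab}=\int\phi_a\chi_b$. By Cauchy–Schwarz, the matrix $(k_{ab}U_{ab})$ has norm at most $\max_a\|\phi_a\|_2\max_b\|\chi_b\|_2$. For $\alpha\in\{\frac12,1,\frac32\}$,

$$\frac{|\sigma|^\alpha|\tau|^{2-\alpha}}{\sigma^2+\tau^2}=\int_0^\infty\big(z^{\frac{\alpha-1}2}|\sigma|^\alpha e^{-z\sigma^2}\big)\big(z^{\frac{1-\alpha}2}|\tau|^{2-\alpha}e^{-z\tau^2}\big)\,dz .$$

The product of the two $L^2$ norms is at most $\frac12\sqrt{\Gamma(\alpha)\Gamma(2-\alpha)}<1$. Up to row and column signs, the case $\alpha=1$ gives $Y$, the case $\alpha=\frac32$ gives $K_1,K_4$, and the case $\alpha=\frac12$ gives $K_2,K_3$.

Finally,

$$\frac{\tau^2}{\sigma^2+\tau^2}=\int_0^\infty\mathbf 1\{z\sigma^2<\tau^2\}\frac{dz}{(1+z)^2}.$$

Thus $Z$ is an average of triangular truncations of $U$, each of which has norm $O(\ell)$ [18]. To see this bound, replace the numbers $z\sigma_a^2,\tau_b^2$ by their ranks, and group the retained pairs $(a,b)$ by the first binary digit at which the ranks differ. There are $O(\ell)$ groups. Each is a union of rectangles with disjoint rows and disjoint columns, so it contributes norm at most one. ∎

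**Lemma 3.** Let $\hat Y,\hat Z$ be built by (5) from another Hermitian pair $\hat H=H-\Delta$, $\hat H'=H'-\Delta'$. For $u=He_v$ and $u'=H'e_v$,

$$|Q(u,u';Y,Z)-Q(u,u';\hat Y,\hat Z)|\le C\ell^2\big(|H|_{vv}+|H'|_{vv}\big)\big(\|\Delta\|_F+\|\Delta'\|_F\big).$$

*Proof.* Put $\dot Y=Y-\hat Y$ and $\dot Z=Z-\hat Z$. Subtracting the identities of Lemma 2 for the two pairs gives

$$H\dot Z-\dot YH'=\hat Y\Delta'-\Delta\hat Z,\qquad H\dot Y+\dot ZH'=(I-\hat Z)\Delta'-\Delta\hat Y .$$

The squared Frobenius norms of the left sides add up to

$$\mathcal D^2=\sum_{a,b}(\sigma_a^2+\tau_b^2)\big(|\dot Y_{ab}|^2+|\dot Z_{ab}|^2\big).$$

Hence $\mathcal D\le C\ell(\|\Delta\|_F+\|\Delta'\|_F)$. For $X=\dot Y$ or $\dot Z$ we have $\|X\|\le C\ell$, and each of $HX$, $XH'$ and $|H|^{1/2}X|H'|^{1/2}$ has Frobenius norm at most $\mathcal D$.

Write $u=|H|^{1/2}w$ and $u'=|H'|^{1/2}w'$, with $|w|^2=|H|_{vv}$ and $|w'|^2=|H'|_{vv}$. Then $|\langle u,\dot Yu'\rangle|\le|w||w'|\mathcal D$. Next,

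$$|\hat Z^*u|^2-|Z^*u|^2=-2\langle Z^*u,\dot Z^*u\rangle+|\dot Z^*u|^2 .$$

By (7),

$$|\langle Z^*u,\dot Z^*u\rangle|=\big|\langle K_3^*w,|H'|^{1/2}\dot Z^*|H|^{1/2}w\rangle\big|\le|w|^2\mathcal D,$$

while

$$|\dot Z^*u|^2\le|w|^2\,\big\|\dot Z^*|H|\dot Z\big\|\le C\ell|w|^2\mathcal D .$$

The other three squares in $Q$ are handled in the same way, using $K_1,K_2,K_4$. The total is at most $C\ell(|w|^2+|w'|^2)\mathcal D$. ∎

We record what assumption 2 provides. Every Hermitian $H\in\mathcal K$ satisfies

$$\|H\|_F\le1,\qquad|He_v|\le N^{-1/2},\qquad\sum_v|H|_{vv}^2\le N^{-1}.\tag{8}$$

The first two bounds follow from convexity. For the third, let $\Omega$ be the diagonal part of $|H|$. The sum equals $\operatorname{tr}(\Omega\operatorname{sgn}(H)H)$, which is an average of numbers $x^*\Omega\operatorname{sgn}(H)y$. Each has modulus at most $\|\Omega\|_FN^{-1/2}$, and the bound follows.

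We now introduce the semigroup. Replacing $f$ by $-f$ if necessary, assume $\theta>0$. Add a constant to $f$ so that $Ee^{\theta f}=1$. Let $\gamma$ be the Gaussian measure and $P_t$ the Ornstein–Uhlenbeck semigroup. For $t>0$ set

$$e^{\theta f_t}=P_te^{\theta f},\qquad\nu_t=e^{\theta f_t}\gamma,\qquad r(t)=\int|\nabla f_t|^2d\nu_t,\qquad J(t)=\int\|\nabla^2f_t\|_{HS}^2\,d\nu_t .$$

The smooth function $f_t$ is sign invariant. Its gradient

$$\nabla f_t=e^{-t}P_t(e^{\theta f}\nabla f)/P_te^{\theta f}$$

lies in $\mathcal K$. Since $|\nabla f_t|^2=\frac12\|\nabla f_t\|_F^2$, we have $r\le\frac12$. The standard formulas for the dissipation of entropy and Fisher information [19, Chap. 5] read

$$\operatorname{Ent}_\gamma(e^{\theta f})=\theta^2\int_0^\infty r(t)\,dt,\qquad \frac{dr}{dt}=-2r-2J .\tag{9}$$

**Lemma 4.** Put $\kappa=\theta N^{-1/2}$, and suppose that $\kappa\ell^{5/2}\le1$. For $0<t<t'$ and $\rho=e^{t-t'}$,

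$$(1-\rho)\big(3r(t')-r(t)\big)\le C\ell^2\sqrt{\frac{J(t)+J(t')}N}+C\kappa\ell^{5/2}r(t)+\frac{C\ell^2}{N^4}.\tag{10}$$

*Proof.* Let $(G,G')$ have density $e^{\theta f_t(G)}$ with respect to a $\rho$-correlated standard Gaussian pair. Its marginals are $\nu_t$ and $\nu_{t'}$. Put $H=\nabla f_t(G)$ and $H'=\nabla f_{t'}(G')$, and define $Y,Z,h$ by (5).

The commutation rule $\nabla P_s=e^{-s}P_s\nabla$ gives $E[H\mid G']=H'/\rho$. Hence $E\operatorname{tr}(HH')\ge2r(t')$, and (6) yields

$$(1-\rho)\big(3r(t')-r(t)\big)\le\sum_vE\,Q(He_v,H'e_v;Y,Z).\tag{11}$$

Fix $v$, and condition on all entries of $G,G'$ outside row and column $v$. Let $a,a'$ be the $v$-th columns of $G,G'$. Then $u=He_v$ and $u'=H'e_v$ are the gradients of $f_t$ in $a$ and of $f_{t'}$ in $a'$. By sign invariance, these two functions are even in $a$ and in $a'$, respectively.

The conditional law of $(a,a')$ has density $p(a)$ with respect to a $\rho$-correlated Gaussian pair. By (8), $\log p$ is $\kappa$-Lipschitz. The conditional density of $a'$ is $P_{t'-t}p$, whose logarithm is also $\kappa$-Lipschitz.

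Resample $(a,a')$ independently from its conditional law. Denote the resulting gradients by $H-\Delta_v$ and $H'-\Delta'_v$, and the matrices (5) built from them by $\hat Y,\hat Z$. We bound the $v$-th term of (11) in two steps.

*Replacing $Y,Z$ by $\hat Y,\hat Z$.* A Gaussian density $p$ with $\kappa$-Lipschitz logarithm, where $\kappa\le1$, satisfies the Poincaré inequality with constant 4. Indeed, given a bounded smooth $g$, choose $c_0$ so that $(g-c_0)\sqrt p$ has Gaussian mean zero. The Gaussian Poincaré inequality gives

$$\|(g-c_0)\sqrt p\|_2\le\|\sqrt p\,\nabla g\|_2+\tfrac\kappa2\|(g-c_0)\sqrt p\|_2 ,$$

which proves the claim. Apply it to the entries of $H$ and $H'$. Every edge belongs to two columns, so

$$\sum_vE\big(\|\Delta_v\|_F^2+\|\Delta'_v\|_F^2\big)\le C\big(J(t)+J(t')\big).$$

By Lemma 3, (8) and Cauchy–Schwarz, the total cost of the replacement is at most the first term on the right of (10).

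*Bounding the replaced term.* Put $\hat Q=Q(u,u';\hat Y,\hat Z)$. Condition also on the resampled columns, which fixes $\hat Y,\hat Z$ and leaves the law of $(a,a')$ unchanged. Write $E_0$ for Gaussian expectation over $(a,a')$.

Lemma 1 gives $E_0\hat Q\le0$; coordinates that are not neighbors of $v$ are treated as dummy variables. The conditional mean of $\hat Q$ is therefore at most $E_0[\,|p-1||\hat Q|\,]$. By Lemma 2 and (8),

$$|\hat Q|\le C\ell^2(|u|^2+|u'|^2)\le C\ell^2/N .$$

Gaussian concentration gives $-\kappa^2/2\le E_0\log p\le0$ and $E_0p^2\le C$. It also shows that $|\log p|\le5\kappa\sqrt\ell$ outside a set of Gaussian measure at most $2N^{-8}$. Outside that set, $|p-1|\le C\kappa\sqrt\ell\,p$. The set itself contributes at most $C\ell^2N^{-5}$, by Cauchy–Schwarz. Thus

$$E\hat Q\le C\kappa\ell^{5/2}E(|u|^2+|u'|^2)+C\ell^2N^{-5}.$$

Summing over $v$ and using $r(t')\le r(t)$ gives the remaining terms of (10). ∎

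We finish by estimating how long $r$ takes to halve, as in Nash's argument [20]. We claim that

$$\int_0^\infty r(t)\,dt\le C\big(\ell^{4/3}N^{-1/3}+\kappa\ell^{5/2}\big).\tag{12}$$

By (9) the integral is at most $1/4$, so we may assume $\kappa\ell^{5/2}\le1$.

For $R=2^{-j}$ with $j\ge1$, let $T_R$ be the length of the interval on which $R/2<r\le R$. By (9), $T_R\le1$, and the integral of $J$ over this interval is at most $R/4$. If $T_R>0$, choose $t$ in the first third and $t'$ in the last third of the interval, with $J(t),J(t')\le R/T_R$. Then $1-\rho\ge T_R/4$ and $3r(t')-r(t)\ge R/2$. So (10) gives

$$RT_R\le C\ell^2\sqrt{R/(NT_R)}+C\kappa\ell^{5/2}R+C\ell^2N^{-4}.$$

Considering which term on the right is largest, we obtain

$$RT_R\le C\big(\ell^{4/3}N^{-1/3}R^{2/3}+\kappa\ell^{5/2}R+\ell^2N^{-4}\big).$$

Sum this over dyadic $R\ge1/N$, and use $T_R\le1$ for smaller $R$. This proves (12).

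Let $\Psi(\theta)=\log Ee^{\theta f}$ for the original function $f$. By (9), $(\Psi(\theta)/\theta)'$ equals the left side of (12). Integrating from $0$, where $\Psi(\theta)/\theta\to Ef$, proves (3). Letting $\theta\to0$ gives the variance bound. Chernoff's inequality with

$$\theta=c\min\{sN^{1/3}\ell^{-4/3},\ s^{1/2}N^{1/4}\ell^{-5/4}\}$$

gives (4). This proves Theorem 2. ∎

## 3 Proof of Theorem 1

Constants now depend on $\eta$, and we may assume that $n$ is large. Put $G=\sqrt{\beta m}\,A$ and $\Lambda_\pm=\beta m\lambda_\pm$. When discussing $\Lambda_-$ we assume $k\le m$, since otherwise it vanishes identically. We show that the extremal vectors are flat, and then compare $\Lambda_\pm$ with functions covered by Theorem 2.

Let $\Lambda$ be the maximum or minimum of $|Gx|^2$ over a compact subset of $\Sigma_k$. It is locally Lipschitz, hence differentiable almost surely. At a point of differentiability, every extremizer satisfies $\nabla\Lambda=2Gxx^*$. Since $\Lambda>0$ almost surely, the extremizer is unique up to a unimodular scalar. Write $x^\pm$ for the extremizers of $\Lambda_\pm$.

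**Lemma 5.** There is a number $b$ with $2/k<b^2\le Cn^{-1}\log n$ such that, for every $s$,

$$P(\Lambda_+>s,\ \|x^+\|_\infty>b)\le\tfrac14P(\Lambda_+>s),$$
$$P(\Lambda_-<s,\ \|x^-\|_\infty>b)\le\tfrac14P(\Lambda_-<s).$$

*Proof.* Put $d=\lceil\log 4n\rceil$, $\zeta=\eta/(4e)$ and $b^2=2d/(k\zeta^2)$. For a set $T$ of $d+1$ indices, let $\Lambda^T$ and $x^T$ be the maximum and the maximizer of $|Gx|^2$ over unit vectors with $|T\cup\operatorname{supp}x|\le k$.

This constraint is invariant under orthogonal or unitary transformations of the coordinates in $T$, and so is the law of $G$. Condition on $\Lambda^T$ and on $x^T_T\ne0$. The coordinate moduli of $x^T_T/|x^T_T|$ are then those of a uniform unit vector in $\mathbb F^{d+1}$.

For $i\in T$, the squared norm of such a vector off coordinate $i$ has law $\mathrm{Beta}(\beta d/2,\beta/2)$. Scaling the variable in the beta integral shows that it is at most $\zeta^2$ with probability at most $\zeta^d$. Since $\Lambda^T\le\Lambda_+$,

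$$P\big(\Lambda^T>s,\ x^T_T\ne0,\ |x^T_{T\setminus i}|\le\zeta|x^T_T|\big)\le\zeta^dP(\Lambda_+>s).\tag{13}$$

Now suppose that $\Lambda_+>s$ and $|x_i^+|>b$. A $k$-set containing the support of $x^+$ has at least $k/2$ indices $j$ with $|x_j^+|^2\le2/k$. Form $T$ from $i$ and any $d$ of these indices. Then $x^+$ is feasible for $\Lambda^T$, so it equals $x^T$ up to a scalar, and the event in (13) occurs.

Counting the pairs $(i,T)$ gives

$$\binom{\lceil k/2\rceil}{d}P(\Lambda_+>s,\ \|x^+\|_\infty>b)\le n\binom nd\zeta^dP(\Lambda_+>s).$$

For $d\le k/4$, the ratio of the binomial coefficients is at most $(4/\eta)^d$. Since $n(4\zeta/\eta)^d=ne^{-d}\le\frac14$, the first claim follows. The proof for $\Lambda_-$ is the same, because the restricted minimum is at least $\Lambda_-$. ∎

Put $B^2=C_1\log n$, with $C_1$ a sufficiently large constant. For $z\in\mathbb F$, let $\psi(z)=|z|^2$ if $|z|\le B$, and $\psi(z)=2B|z|-B^2$ otherwise. This is a $C^1$ function with $|\nabla\psi|\le2B$ and $\psi(z)\le|z|^2$. Let $F_+$ and $F_-$ be the maximum and the minimum of

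$$\sum_{\mu=1}^m\psi\big((Gx)_\mu\big)\qquad\text{over }x\in\Sigma_k\text{ with }\|x\|_\infty\le b .$$

**Lemma 6.** We have $F_+\le\Lambda_+$, and

$$P(\Lambda_+>s)\le2P(F_+>s)\qquad(0<s\le E\|G\|^2+\beta m),\tag{14}$$
$$P(\Lambda_-<s)\le2P(F_-<s),\qquad P(\Lambda_--F_->s)\le e^{1-s/4}\qquad(s\in\mathbb R).\tag{15}$$

*Proof.* The inequality $F_+\le\Lambda_+$ is immediate. Put $\omega=Gx^+/|Gx^+|$. By left invariance of $G$, the moduli of its coordinates are those of a uniform unit vector and are independent of $\Lambda_+$. Thus $\|\omega\|_\infty^2\le Cm^{-1}\log n$ with probability at least $3/4$.

In (14) we have $s\le Cn$. So on this event $s\|\omega\|_\infty^2\le B^2$, provided $C_1$ is large. If in addition $\Lambda_+>s$ and $\|x^+\|_\infty\le b$, then

$$F_+\ge\sum_\mu\psi(\sqrt{\Lambda_+}\,\omega_\mu)>\sum_\mu\psi(\sqrt s\,\omega_\mu)=s .$$

Together with Lemma 5, this proves (14).

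If $\|x^-\|_\infty\le b$, then $F_-\le\Lambda_-$. Lemma 5 therefore gives the first part of (15).

For a set $R$ of rows, let $L_R$ be the minimum of $\sum_{\mu\notin R}|(Gx)_\mu|^2$ over $\Sigma_k$. Choose a minimizer $x^R$ as a measurable function of the rows outside $R$. Then

$$\Lambda_-\le L_R+\xi_R,\qquad \xi_R=\sum_{\mu\in R}|(Gx^R)_\mu|^2\sim\chi^2_{\beta|R|}.$$

If $x$ attains $F_-$ and $R=\{\mu:|(Gx)_\mu|>B\}$, then $F_-\ge L_R+B^2|R|$. Hence

$$\Lambda_--F_-\le\max_R\big(\xi_R-B^2|R|\big).$$

Since $Ee^{\xi_R/4}\le2^{|R|}$, a union bound gives

$$P(\Lambda_--F_->s)\le e^{-s/4}\big(1+2e^{-B^2/4}\big)^m\le e^{1-s/4},$$

as long as $B^2\ge4\log 2m$. ∎

We now apply Theorem 2 to the complete bipartite graph on $N=m+n$ vertices. We identify $G$ with $\left(\begin{smallmatrix}0&G\\G^*&0\end{smallmatrix}\right)$, which is standard Gaussian in $\mathcal H$.

The functions $F_\pm$ are Lipschitz and invariant under sign changes of rows and columns. Almost everywhere their gradient is

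$$\begin{pmatrix}0&yx^*\\xy^*&0\end{pmatrix},\qquad\|x\|_\infty\le b,\quad\|y\|_\infty\le2B,$$

where $x$ is an extremizer and $y_\mu=\nabla\psi((Gx)_\mu)$. Therefore $f=F_\pm/(4NBb)$ satisfies both assumptions of Theorem 2. Note that $4NBb\le C\sqrt n\log n$.

Put $\Xi=n\varepsilon^{3/2}/\log^3n$. A deviation of $\beta m\varepsilon$ in $F_\pm$ is a deviation of at least $c\varepsilon\sqrt n/\log n$ in $f$. The two exponents in (4) are then at least $c\,\Xi^{4/3}$ and $c\,\Xi$. Hence

$$P(|F_\pm-EF_\pm|>\beta m\varepsilon)\le Ce^{-c\Xi}.$$

Let $c_\pm=EF_\pm/(\beta m)$. For $\varepsilon\le1$ we have $m\varepsilon\ge c\,\Xi$, so Lemma 6 gives

$$P(|\lambda_\pm-c_\pm|>\varepsilon)\le Ce^{-c\Xi}.$$

The same bound follows for $\delta_k$, with center $\max(c_+-1,1-c_-)$.

All three variables and their centers have bounded fourth moments, because $E\|A\|^8\le C$. Integrating the tail over $\varepsilon\le1$, and using Cauchy–Schwarz for larger deviations, bounds the mean square deviation from the center by $Cn^{-4/3}\log^4n$. This proves the variance bound.

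It also shows that the mean lies within $Cn^{-2/3}\log^2n$ of the center. Centering at the mean therefore changes only the constants in the tail bound. This proves Theorem 1. ∎

## 4 Number of Measurements and Discussion

To deduce Corollary 1, we show that each added row moves the means by order $1/n$.

*Proof of Corollary 1.* We may assume that $n$ is large. Write $\bar\lambda_\pm(m)$ for the means with $m\ge k$ rows. Let $G$ have $m+1$ rows, put $\Lambda=\Lambda_\pm(G)$, and let $x$ be its extremizer. Choose a $k$-set $S$ containing the support of $x$. Then $W=G_S^*G_S$ satisfies $Wx=\Lambda x$.

Let $\omega$ be an independent uniform unit vector in $\mathbb F^{m+1}$. The matrix $G^*(I-\omega\omega^*)G$ is distributed as the Gram matrix for $m$ rows. Let $W'$ be its principal submatrix on $S$.

The spectral measure of $W'$ at $x$ has mean and variance

$$M=\Lambda-|\omega^*Gx|^2,\qquad V=|\omega^*Gx|^2\,|(I-xx^*)G_S^*\omega|^2 .$$

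The range of $G_S(I-xx^*)$ is orthogonal to $Gx$. Hence

$$E_\omega M=\frac{m\Lambda}{m+1},\qquad E_\omega V\ge\frac{\Lambda(\operatorname{tr}W-\Lambda)}{(m+3)^2}.$$

We have $V\le(\lambda_{\max}(W')-M)(M-\lambda_{\min}(W'))$, and both factors are at most $\|W\|$. So both factors are at least $V/\|W\|$. It follows that

$$\pm\big(\bar\lambda_\pm(m)-\bar\lambda_\pm(m+1)\big)\ge\frac1{\beta m(m+3)^2}\,E\,\frac{\Lambda(\operatorname{tr}W-\Lambda)}{\|W\|}\ge0.\tag{16}$$

Suppose that $m\le Cn$. Outside an event of probability $Ce^{-cn}$, we have $\|G\|^2\le Cn$ and every column has squared norm at least $m/2$. In that case $\operatorname{tr}W-\Lambda\ge cn^2$. The middle term of (16) is thus at least $cn^{-1}(\bar\lambda_\pm(m+1)-Ce^{-cn})$.

Put $\bar\delta(m)=\max(\bar\lambda_+(m)-1,1-\bar\lambda_-(m))$, which is nonincreasing by (16). Since $\bar\lambda_+\ge1$, we have shown that for $k\le m\le Cn$,

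$$\bar\delta(m)-\bar\delta(m+1)\ge c/n\qquad\text{whenever }\ \bar\delta(m+1)\le(1+\delta)/2 .$$

Let $m_*$ be the least $m\ge k$ with $\bar\delta(m)\le\delta$. The standard bound $E\|A^*A-I\|\le C(\sqrt{n/m}+n/m)$ gives $m_*\le Cn$. For $1\le j\le n$ we obtain

$$\bar\delta(m_*+j)\le\delta-cj/n,\qquad \bar\delta(m_*-j)\ge\delta+c(j-1)/n,$$

the second inequality holding when $m_*-j\ge k$.

Since $|\delta_k-\bar\delta(m)|\le\max_\pm|\lambda_\pm-\bar\lambda_\pm(m)|$, Theorem 1 with $\varepsilon=cj/n$ gives both claims. The case $j=1$ is absorbed in $C$. With fewer than $k$ rows, $\delta_k\ge1$ always. ∎

The exponents in Theorem 1 are optimal over its range. For $k=m=n$, the variable $n^{2/3}(\lambda_+-4)$ has a nondegenerate limit in both fields [10,11]. So the power $n^{-4/3}$ in the variance cannot be improved. A tail bound with $\varepsilon^a$ in place of $\varepsilon^{3/2}$, for some $a<3/2$, would force fluctuations $o(n^{-2/3})$ and is impossible for the same reason.

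For a fixed ratio $k/n<1$, the true fluctuations may be smaller. We determine neither their exact order nor the value of $E\delta_k$, and we have not optimized the logarithms.

Theorem 2 also applies outside compressive sensing. The SK ground state energy is

$$N^{-1/2}\max_{s\in\{\pm1\}^N}\sum_{u<v}G_{uv}s_us_v .$$

It is sign invariant, and its gradient $N^{-1/2}(ss^{\mathsf T}-I)$ lies in $2\sqrt N\,\mathcal K$. Its variance is therefore $O(N^{2/3}\log^{4/3}N)$. By convexity of $\mathcal K$, the same bound holds for the zero-field free energy, uniformly in the temperature. We make no claim of optimality for this model, where methods based on the Parisi formula are also available.

## 5 Conclusion

When $k$ and $m$ are of the same order as $n$, the isometry constant of a real or complex Gaussian matrix fluctuates by at most $O(n^{-2/3}\log^2n)$. Up to logarithms, optimizing over all supports produces no more randomness than the largest eigenvalue of a single matrix. The number of measurements needed for the RIP with a fixed constant in $(0,1)$ is consequently determined to within $O(n^{1/3}\log^2n)$ rows. The proof uses only sign symmetry and the flat, low-rank form of the gradient.
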